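# Which Categorical Mechanisms Reveal Their Causal Order? A Characterization via the Discrete Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete score recovers a causal order from categorical data when randomness never decreases along an edge. We ask when the order can be recovered with no such comparison between nodes. Let the conditional probability tables be drawn independently from arbitrary priors. We give a necessary and sufficient condition for one observational distribution to rule out, almost surely, every wrong order under every competing prior with independent mechanisms. The only obstruction is a single edge whose two tables have an explicit log-linear structure. In its absence, a node is a leaf exactly when its discrete score is independent of the law of the remaining variables. The theorem assumes no faithfulness, rank condition, functional form or smoothness of the priors. For generic rows, one equation per edge identifies the whole order, provided it constrains more than odds ratios.

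## 1 Introduction

Conditional independences determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Orienting the remaining edges from observational data takes further assumptions. Ordering-based methods use these assumptions to find a topological order and then prune. Score matching finds the order by repeatedly detecting and removing a leaf [1].

Vo, Le, Zhao, Bonilla and Phung [2] brought this approach to categorical variables. Their criterion needs a known measure of randomness under which every child is at least as random as its parents. They list this reliance on prior knowledge as a limitation. Other categorical results each assume a particular functional form, and most treat two variables. This leaves a basic question: **which assumptions on the individual mechanisms make the causal order of categorical data identifiable?**

We express an assumption on a mechanism as a prior on its table. Parametric families, finite libraries, implicit constraints and singular measures are all allowed. We answer the question for every choice of such priors on positive tables.

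**Contributions.**

- We classify all random tables whose marginal and conditional are independent, up to a density, in both directions (Theorem 1).
- We show that identifiability of the whole order is equivalent to a leaf criterion for the discrete score, and to a condition on single edges (Theorem 2).
- We deduce that one constraint per edge suffices (Corollary 2). This covers networks that mix additive noise, uniform channel and proportional odds mechanisms.
- We give a consistent selection rule that need not be told which constraint holds (Corollary 3).

## 2 Preliminaries

**Notation.** A *part* of a probability law is that law conditioned on an event of positive probability. Random elements $\xi,\eta$ are *weakly independent*, written $\xi\perp_w\eta$, if their joint law is absolutely continuous with respect to a product measure. Equivalently, $\mathrm{law}(\xi\mid\eta)\ll\mathrm{law}(\xi)$ almost surely. They are *entangled* if they are weakly independent under no part, that is, if their joint law is singular to every product measure.

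We use the following standard facts freely.

- Weak independence survives taking functions of each side, absolutely continuous changes of law, and countable mixtures.
- It follows from finite mutual information.
- If $(\xi,\xi')\perp_w(\eta,\eta')$, then $\xi\perp_w\eta$ given almost every value of $(\xi',\eta')$.
- (*Exhaustion.*) If every part of a law has a further part with some property, the law is a countable mixture of parts with that property.

### 2.1 Structural Causal Model

Let $G$ be a DAG on variables $X_1,\dots,X_d$ with finitely many states, and let
$$p(x)=\prod_i\theta_i(x_i\mid x_{\mathrm{pa}_i}).$$
An order is *causal* if it is a topological order of $G$. A node set $A$ is *ancestral* if it contains the parents of its members. Its marginal $p_A$ is then the product of its own tables.

**Condition 1 (Independent mechanisms).** The tables $\theta_1,\dots,\theta_d$ have positive entries and are drawn independently from Borel probability measures.

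This is our only standing assumption. Rows within one table may depend on each other in any way. Write $P$ for the resulting law of $p$. The tables are drawn once, and the data are i.i.d. from that single $p$.

For an order $\pi$, call a law $Q$ of $p$ *$\pi$-modular* if the conditionals of the variables given their $\pi$-predecessors are independent under $Q$. Any model satisfying Condition 1 is modular for the topological orders of its own graph.

**Definition 1.** The causal order is *identifiable* if $P$ is singular to every $\pi$-modular law, for every non-causal $\pi$.

The competing model is therefore not confined to the class that generated the data.

### 2.2 Generalized Score Matching

Lyu [3] replaces the gradient in score matching by the marginalization operator $\mathcal M_jp=p(x_{-j})$. Following [2], the reciprocal discrete score is
$$\mathbf r_j=p/\mathcal M_jp=p(x_j\mid x_{-j}).$$
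If $j$ is a leaf, then $\mathbf r_j=\theta_j$, while $\mathcal M_jp$ is a function of the other tables. The two are then independent. The difficulty is to determine when a non-leaf can imitate this.

## 3 Learning DAGs from Discrete Data

Table 1 lists the closest identifiability results. Each earlier one concerns a particular assumption. A bivariate result extends to DAGs if it also holds for the relevant conditional distributions [9].

| Result | Assumption | Scope |
|---|---|---|
| Peters et al. [4] | additive noise | two variables |
| Ni and Mallick [5] | ordinal regression | two variables |
| Figueiredo and Oliveira [6] | rows are permutations of each other | two variables |
| Gao and Aragam [7]; Vo et al. [2] | randomness is ordered across nodes | DAG |
| Song et al. [8] | nonlinear semiparametric GLM | DAG |
| This paper | arbitrary independent priors | DAG, necessary and sufficient |

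*Table 1: Identifiability beyond Markov equivalence for discrete data.*

## 4 Ordering-based Causal Discovery via Independent Mechanisms

We begin with one pair of variables. A *table* is a finite family of positive $m\times n$ joint distributions $p^c(x,y)$, indexed by *contexts* $c$. All operations below act separately in each context.

Let $F=p(y\mid x)$ and $R=p(x\mid y)$. Let $a\in\mathbb A$ and $b\in\mathbb B$ be the logarithms of the marginals of $x$ and $y$. Here $\mathbb A$ and $\mathbb B$ are the products over contexts of $\mathbb R^m/\mathbb R\mathbf 1$ and $\mathbb R^n/\mathbb R\mathbf 1$. In terms of the odds ratios
$$O_{xy}=\frac{p(x,y)\,p(1,1)}{p(x,1)\,p(1,y)},$$
there are unique $s\in\mathbb A$ and $t\in\mathbb B$ with $p(x,y)\propto e^{s_x}O_{xy}e^{t_y}$. Knowing $F$ is equivalent to knowing $(O,t)$, and knowing $R$ to knowing $(O,s)$. Moreover,
$$a=s+v,\qquad b=t+u,\qquad v=v(t):=\log(Oe^t),\qquad u=u(s):=\log(O^\top e^s). \tag{1}$$
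The vector $t$ is the logarithm of the first row of $F$. Adding $w$ to it *tilts* the mechanism to $F_w(y\mid x)\propto F(y\mid x)e^{w_y}$.

**Definition 2.** A random table is *reversible* if $a\perp_wF$ and $b\perp_wR$.

A law $\lambda$ on a vector space is *smooth along* a subspace $W$ if its conditional laws on the translates of $W$ have densities. Equivalently, $\lambda\ll\lambda*\gamma_W$, where $\gamma_W$ is a standard Gaussian on $W$. This property passes to parts and mixtures. Every law is smooth along $\{0\}$.

**Definition 3.** For fixed $O$, a law of $(s,t)$ is a *log-linear block* if $s\perp_wt$ and there are subspaces $W\subseteq\mathbb A$ and $W'\subseteq\mathbb B$ such that:

- $v$ lies almost surely in one translate of $W$, and the law of $s$ is smooth along $W$;
- $u$ lies almost surely in one translate of $W'$, and the law of $t$ is smooth along $W'$.

By (1), changing the cause tilts the marginal of the effect through $u$. In a block, the mechanism has free continuous parameters that can absorb the entire linear span of these tilts. The same holds in the reverse direction.

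### 4.1 Identification of Causal Order

**Theorem 1.** *A random table is reversible if and only if*

1. *$a\perp_wO$ and $b\perp_wO$, and*
2. *for almost every $O$, the conditional law of $(s,t)$ is a countable mixture of log-linear blocks.*

The subspaces and the densities are conclusions of the theorem. Nothing is assumed about the law of the table.

Call an edge $j\to k$ *tight* if it is the only directed path from $j$ to $k$. Its *local table* is
$$p^c(x_j,x_k)=\theta_j(x_j\mid c)\,\theta_k(x_k\mid x_j,c),$$
where $c$ ranges over the values of $(\mathrm{pa}_j\cup\mathrm{pa}_k)\setminus\{j\}$. Call the edge *exceptional* if some part of the law of its local table satisfies items 1 and 2 of Theorem 1. This depends only on the priors of $\theta_j$ and $\theta_k$.

**Theorem 2.** *Under Condition 1, the following are equivalent.*

1. *The causal order is identifiable.*
2. *For every ancestral set $A$ and $j\in A$, the score $\mathbf r_j$ of $p_A$ and the marginal $\mathcal M_jp_A$ are independent if $j$ is a leaf of $A$, and entangled otherwise.*
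3. *No tight edge is exceptional.*

The condition simplifies for generic causes. Call a law on the open simplex *diffuse* if the zero set of every nonzero real-analytic function has probability zero. Every law with a density is diffuse, as are many singular laws.

**Corollary 1.** *Let $G$ be $X\to Y$, with a diffuse prior on the marginal of $X$. Suppose that $F$ almost surely has distinct rows and pairwise non-proportional columns. Then identifiability fails if and only if both of the following hold:*

- *the prior on the marginal of $X$ has an absolutely continuous component;*
- *with positive probability, the conditional law of the first row of $F$ given $O$ has an absolutely continuous component.*

For general DAGs, a *slice* of $j\to k$ is the channel from $X_j$ to $X_k$ obtained by fixing the other parents in $\theta_k$. For a channel $F$, let $W(F)$ be the space of tilts that take equal values on proportional columns. A Borel set $\mathcal T$ of channels is *thin* if, for each $F\in\mathcal T$, the rows are not all equal and $\{w\in W(F):F_w\in\mathcal T\}$ is Lebesgue-null. One analytic equation that these tilts do not preserve is enough.

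**Corollary 2.** *Suppose every row of every table has a diffuse law. Suppose that for each tight edge there is a thin set which almost surely contains at least one of its slices. Then the causal order is identifiable.*

**Selection from samples.** Fix any countable list of priors $Q_i$, each modular for an order $\pi_i$, with positive weights $w_i$ summing to one.

> **Algorithm 1: Causal order selection**
>
> **Input:** samples $x^{(1)},\dots,x^{(N)}$.
>
> 1. Choose $i$ maximizing $w_i\int\prod_{l\le N}p(x^{(l)})\,dQ_i(p)$.
> 2. Return $\pi_i$.

**Corollary 3.** *If $P$ is on the list and has no exceptional tight edge, then almost surely Algorithm 1 returns a causal order for all large $N$. If $P$ has an exceptional tight edge, there is a prior, modular for a non-causal order, that no sequence of tests distinguishes from $P$ with vanishing error.*

The list may contain, for every graph, all priors obtained by passing independent uniform variables through finite formulas with rational constants, separately for each table. One rule is then consistent for all identifiable models of this kind at once. If every table depends on all its parents, pruning a causal order by conditional independence recovers $G$.

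### 4.2 Connection to Additive Noise Models

**Proposition 1.** *The following sets of channels are thin.*

1. *Channels with two distinct rows of equal $\phi$, where $\phi$ is any fixed function that is continuous and strictly concave on the simplex and analytic in its interior.*
2. *Proportional odds channels with at least three output states and two distinct rows.*

Item 1 covers every analytic randomness measure in the sense of [2]. The criterion of [2] compares randomness between different nodes. Here, for diffuse rows, it suffices that the randomness of a mechanism does not vary with its parents' values. The levels at different nodes are unrestricted.

Additive noise modulo $n$ and uniform channels have this property for Shannon entropy. So consider a network in which each node follows one of these two models or a proportional odds model with at least three states, and depends on each parent. If the root laws, noise laws and cutpoints have densities, its causal order is identifiable.

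**Failure modes.** Blocks of several dimensions occur.

- *Zero-dimensional.* A uniform bit passed through a random symmetric channel is reversible, with $W=W'=0$.
- *Full-dimensional.* If the tables have densities, every covered edge (one with $\mathrm{pa}_k=\mathrm{pa}_j\cup\{j\}$) is exceptional. This includes the Dirichlet model studied in [2].
- *Intermediate.* Draw a $2\times2$ table from a density and add several i.i.d. copies of the resulting pair of bits. The table of sums is reversible, with $\dim W=\dim W'=1$.

## 5 Limitations and Conclusion

For positive categorical networks with independent mechanisms, the causal order is identifiable exactly when no tight edge has the log-linear structure of Theorem 1. The discrete score then separates leaves from non-leaves.

The guarantees hold almost surely under the prior and give no finite-sample rate. Algorithm 1 establishes consistency and is not claimed to be efficient. An exceptional edge may still be oriented better than chance. Zero probabilities and hidden confounders are outside our setting, as are assumptions that couple different mechanisms, including the one in [2].

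## References

[1] P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. ICML, 2022.

[2] V. Vo, T. Le, H. Zhao, E. V. Bonilla, D. Phung. Ordering-based causal discovery via generalized score matching. KDD, 2026. arXiv:2601.16249.

[3] S. Lyu. Interpretation and generalization of score matching. UAI, 2009.

[4] J. Peters, D. Janzing, B. Schölkopf. Causal inference on discrete data using additive noise models. IEEE TPAMI, 2011.

[5] Y. Ni, B. Mallick. Ordinal causal discovery. UAI, 2022.

[6] M. Figueiredo, C. Oliveira. Distinguishing cause from effect on categorical data: the uniform channel model. CLeaR, 2023.

[7] M. Gao, B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. NeurIPS, 2021.

[8] E. Song, H. Park, G. Park. Discrete score matching enables causal discovery from count data. arXiv:2609.39326.

[9] J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Identifiability of causal graphs using functional models. UAI, 2011.

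[10] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge, 1995.

[11] D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. Ann. Math., 1987.

[12] D. Janzing, B. Schölkopf. Causal inference using the algorithmic Markov condition. IEEE Trans. Inf. Theory, 2010.

[13] D. Janzing, B. Steudel. Justifying additive noise model-based causal discovery via algorithmic information theory. Open Syst. Inf. Dyn., 2010.

[14] A. Dhir, S. Power, M. van der Wilk. Bivariate causal discovery using Bayesian model selection. ICML, 2024.

[15] S. Guo, V. Tóth, B. Schölkopf, F. Huszár. Causal de Finetti. NeurIPS, 2023.

[16] A. P. Dawid, S. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. Ann. Statist., 1993.

[17] D. Geiger, D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. Ann. Statist., 1997.

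[18] S. Byrne, A. P. Dawid. Retrospective–prospective symmetry in the likelihood and Bayesian analysis of case-control studies. Biometrika, 2014.

[19] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. UAI, 1995.

## A Proofs

### A.1 Proof for Theorem 1

We first derive further weak independences from reversibility. A rigidity lemma then places $u$ on a manifold. Finally, a random walk makes $t$ smooth along the linear span of that manifold.

For fixed $O$, let $\mathcal U\subseteq\mathbb B$ and $\mathcal V\subseteq\mathbb A$ consist of the logarithms of the positive vectors in the row space and the column space of $O$. They are analytic manifolds of equal dimension, containing $u$ and $v$ respectively.

**Lemma 1.** *Fix $O$. Each of $(a,t)$, $(b,s)$ and $(a,b)$ is a local coordinate system for $(s,t)$. For every $b$, the map $\Phi_b:\mathcal U\to\mathcal V$, $\Phi_b(u)=v(b-u)$, is a local diffeomorphism. The same holds for $v\mapsto u(a-v)$.*

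*Proof.* It suffices to treat one context. The claims for $(a,t)$ and $(b,s)$ follow from (1).

A tangent vector with $O$ fixed has the form $\dot p(x,y)=p(x,y)(\alpha_x+\beta_y)$. If both its marginals vanish, then
$$\sum p\,(\alpha_x+\beta_y)^2=\sum\dot p\,(\alpha_x+\beta_y)=0.$$
This proves the claim for $(a,b)$.

Write $w=e^u=O^\top\sigma$ and normalize $e^b$ to sum to one. If $\dot w=O^\top\dot\sigma$ lies in the kernel of $D\Phi_b$, then $O(e^b\dot w/w^2)=\lambda\,O(e^b/w)$ for a scalar $\lambda$. Take inner products with $\sigma$ and with $\dot\sigma$. They show that, under $e^b$, the vector $\dot w/w$ has mean $\lambda$ and second moment $\lambda^2$. It is therefore constant, hence zero in $\mathbb B$. The last claim is symmetric. ∎

**Lemma 2.** *Fix $O$. If $a\perp_wt$ and $b\perp_ws$, then $s\perp_wt$, $b\perp_wv$ and $a\perp_wu$.*

*Proof.* By exhaustion we may assume that the table lies in a small ball and that the two densities with respect to product measures are bounded. Then $I(a;t)$ and $I(b;s)$ are finite.

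Let $I_l$ denote mutual information after quantizing both arguments to dyadic cubes of side $2^{-l}$. A bi-Lipschitz map changes quantized entropy by $O(1)$, uniformly in $l$. By Lemma 1, the pairs $(a,t),(b,s),(a,b),(s,t)$ are bi-Lipschitz images of each other. So are $(b,u)$ and $(b,v)$, and so are $(a,u)$ and $(a,v)$. Expanding in entropies gives
$$I_l(a;b)+I_l(s;t)=I_l(a;t)+I_l(b;s)+O(1),$$
$$I_l(b;v)+I_l(a;u)=I_l(b;u)+I_l(a;v)+O(1).$$
Both right sides are at most $I(a;t)+I(b;s)+O(1)$. Since $I_l\uparrow I$, all mutual informations on the left are finite. ∎

**Lemma 3 (Rigidity).** *Let $x,y,z$ be pairwise weakly independent random points of real-analytic manifolds of equal dimension. Suppose $z=f(x,y)$, where $f$ is analytic and $A=\partial_xf$ and $B=\partial_yf$ are almost surely invertible. Then, under some part:*

1. *the law of $x$ has a density on a $C^1$ submanifold $M$, possibly a point;*
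2. *every analytic function whose differential vanishes on $T_xM$ with positive probability is almost surely constant.*

*Proof.* We use standard differentiation, covering and Lipschitz extension theorems [10]. The hypotheses pass to parts. After localizing, any two of $x,y,z$ are analytic, bi-Lipschitz coordinates for the triple, so their roles are symmetric. Write $\mu_1,\mu_2,\mu_3$ for their laws.

*Step 0: minimal ambient manifolds.* Among all parts, and all analytic submanifolds carrying $x,y,z$ under them, choose those of least total dimension. The zero set of a nonzero analytic function on a connected manifold is covered by countably many analytic submanifolds of lower dimension. Minimality and Fubini's theorem therefore give:

> (★) An analytic function of one or two of the variables, on a connected open set, that vanishes with positive probability vanishes identically.

Apply (★) to the local defining equations of the three submanifolds. Near a typical triple, any two coordinates on their submanifolds force the third onto its own. Thus the submanifolds have a common dimension $D$ and inherit the hypotheses. We take them as the ambient spaces and work in coordinate balls of $\mathbb R^D$. If $D=0$ we are done. Otherwise (★) shows that there are no atoms.

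*Step 1: balls have comparable mass.* For almost every $y$, the map $f(\cdot,y)$ sends $\mathrm{law}(x\mid y)\ll\mu_1$ to $\mathrm{law}(z\mid y)\ll\mu_3$. Differentiating these two measures gives, for almost every triple,
$$\mu_1(B(x,r))\lesssim\mu_3(B(z,\Lambda r))\quad\text{for all }r>0.$$
Here $\Lambda$ is a Lipschitz constant, and the implied constant depends on the triple. The same holds for every ordered pair of the variables.

Fix $y$. Let $K$ be the set of $x$ for which both comparisons with $y$ hold with constant $N$. For $x,x'\in K$ we get $\mu_1(B(x',r/\Lambda^2))\le N^2\mu_1(B(x,r))$. Boundedly many such small balls cover $K\cap B(x,2r)$. At density points of $K$ it follows that $\mu_1(B(x,2r))\lesssim\mu_1(B(x,r))$.

Letting $y$ and $N$ vary, and using symmetry, all three measures are doubling at almost every point. Hence, for almost every triple,
$$\mu_1(B(x,r))\asymp\mu_3(B(z,r))\asymp\mu_2(B(y,r))=:h(r). \tag{2}$$

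*Step 2: blow-ups are flat.* Fix a typical triple, magnify the measures about it by $1/r$, and divide by $h(r)$. By doubling, every sequence $r\to0$ has a subsequence along which they converge weakly to measures $\tau_1,\tau_2,\tau_3$, each with $0$ in its support.

The triple is a Lebesgue point of the three pairwise densities, which are positive there. So the magnified joint law, divided by $h(r)^2$, converges in each pair of coordinates to a positive multiple of the corresponding product $\tau_i\otimes\tau_j$. The coordinate changes converge to their derivatives.

It follows that translating $B_*\tau_2$ by any point of the support of $A_*\tau_1$ gives one fixed multiple of $\tau_3$. Thus $B_*\tau_2$ is invariant under that support. Symmetrically, $A_*\tau_1$ is invariant under the support of $B_*\tau_2$. Since both supports contain $0$, the two measures are Haar measures of the same closed subgroup of $\mathbb R^D$.

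Such a subgroup is a subspace plus a lattice. We remove the lattice by the connectedness argument of Preiss [11]. Normalize measures to integrate a fixed bump function at $0$ to one, and metrize weak convergence. Let $\mathcal F_k$ be the compact set of normalized Lebesgue measures on $k$-dimensional subspaces.

The limits at $y$ are closed under rescaling and under taking limits. Zooming in on a Haar measure gives Lebesgue measure on its identity component. So there is a least $k$ for which some limit lies in $\mathcal F_k$.

Let $e(r)$ be the distance from the blow-up at scale $r$ to $\mathcal F_k$. It is continuous, and its lower limit is $0$. Suppose it does not tend to $0$. For a small $\epsilon>0$, less than the distances between the sets $\mathcal F_i$, there are scales $r_i<r_i'\to0$ with
$$e(r_i)=\epsilon,\qquad e\le\epsilon\text{ on }[r_i,r_i'],\qquad e(r_i')\to0.$$
Flat measures are scale invariant, so $r_i'/r_i\to\infty$. A limit along $r_i$ is therefore a Haar measure outside $\mathcal F_k$ whose zoom-outs all lie within $\epsilon$ of $\mathcal F_k$. The zoom-outs converge to Lebesgue measure on the span of its group, so that span has dimension $k$. Its identity component then has dimension below $k$, contradicting minimality.

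We conclude that there are $k$-planes $V_y(r)$ such that the blow-ups at $y$ approach Lebesgue measure on $V_y(r)$. Those at $x$ approach Lebesgue measure on $A^{-1}BV_y(r)$. The planes *vary slowly*: the distance between $V_y(r)$ and $V_y(r')$ tends to zero when $r\to0$ and $r'\asymp r$. Distances between planes are operator norms of differences of orthogonal projections.

*Step 3: a part of $\mu_1$ has a density on a manifold.* Put $\vartheta=1/100$, and take $\epsilon\ll\vartheta$ depending only on $D$. Fix a typical $y$. By Egorov's theorem and the continuity of $A^{-1}B$, there are a compact $K$ with $\mu_1(K)>0$ and slowly varying $k$-planes $V(r)$ such that, uniformly for $x\in K$ and small $r$:

- (a) $\mu_1(B(x,r))\asymp h(r)$;
- (b) $K\cap\bar B(x,r)$ lies within $\epsilon r$ of $x+V(r)$;
- (c) $\mu_1(B(q,r/8))\gtrsim h(r)$ for all $q\in(x+V(r))\cap\bar B(x,r)$.

For (b), a point of $K$ far from the plane would, by (a) and doubling, put a fixed share of the mass away from it. Since $K$ is infinite, (b) forces $k\ge1$.

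Put the origin at a density point of $K$ and take a small $r_1$. Set $K'=K\cap\bar B(0,r_1)$ and $V=V(r_1)$, and let $\Pi$ be the orthogonal projection onto $V$. The quantity $\delta=\mu_1(B(0,r_1)\setminus K)/h(r_1)$ tends to zero with $r_1$.

Let $r_2$ be the largest scale $2^{-i}r_1$ whose plane is more than $\vartheta$ from $V$, or $0$ if there is none. By slow variation, $r_2/r_1\to0$, and $V(r)$ is within $2\vartheta$ of $V$ for $r_2\le r\le4r_1$. By (b),
$$|(I-\Pi)(x-x')|\le3\vartheta|x-x'|\qquad(x,x'\in K',\ |x-x'|\ge r_2). \tag{3}$$
So for $r_2\le r\le r_1$, the set $K'$ is covered by $O((r_1/r)^k)$ balls of radius $r$ centred in it. By (a), $h(r)\gtrsim(r/r_1)^kh(r_1)$.

Next we show that $\Pi K'$ has few holes. Let $\Delta\subset V$ be the disc of radius $r_1/10$ about the origin, and put $\rho(\xi)=\mathrm{dist}(\xi,\Pi K')$. Suppose $\xi\in\Delta$ has $\rho=\rho(\xi)>r_2$. Choose $x\in K'$ attaining this distance, and let $q$ be the point of $x+V(2\rho)$ with $\Pi q=\xi$.

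The ball $B(q,\rho/4)$ lies in $B(0,r_1)\setminus K$. By (c), its mass is $\gtrsim(\rho/r_1)^kh(r_1)$. The Vitali covering lemma, applied to the projections of these balls, gives
$$|\{\xi\in\Delta:\rho(\xi)>r_2\}|\lesssim\delta\,r_1^k. \tag{4}$$

Suppose $r_2>0$. Then $V(r_2)$ is the graph of a linear map $S:V\to V^\perp$, and $\nu\cdot Se\ge\vartheta$ for some unit vectors $e\in V$ and $\nu\in V^\perp$. Take a maximal $r_2$-separated subset of $K'$. On it, the function $\Pi x\mapsto\nu\cdot x$ is $1$-Lipschitz by (3) and bounded by $\epsilon r_1$ by (b). Extend it to a function $\varphi$ on $V$ with the same two bounds.

Put $L=r_2/\epsilon$. If $\rho(\xi)$ and $\rho(\xi+Le)$ are both at most $r_2$, then (b) at scale $2L$ and slow variation give
$$\varphi(\xi+Le)-\varphi(\xi)\ge(\vartheta-O(\epsilon))L\ge\vartheta L/2.$$
For every other $\xi$ this increment is at least $-L$. By (4), its average over $\frac12\Delta$ is at least $\vartheta L/4$ once $r_1$ is small. But the two integrals cancel except on a boundary layer, so the average is at most $O_k(L/r_1)\sup|\varphi|=O_k(\epsilon L)$. This contradicts the choice of $\epsilon$.

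Hence $r_2=0$. By (3), $K'$ lies in a Lipschitz graph over $V$. By (4), $\Pi K'$ has positive volume. So there are $\gtrsim r^{-k}$ disjoint $r$-balls centred in $K'$, and (a) gives $h(r)\lesssim r^k$. Thus $\mu_1|_{K'}$ is absolutely continuous with respect to $k$-dimensional Hausdorff measure. Up to a null set, a Lipschitz graph is covered by countably many $C^1$ graphs. This proves item 1.

*Step 4: proof of item 2.* Apply Step 3 to each variable in turn, so that $x,y,z$ have densities on $C^1$ manifolds $M_1,M_2,M_3$. Then $(x,y)$ has a density on $M_1\times M_2$. Differentiate $f$ at density points of the set where this density is positive, and use symmetry. The manifolds have the same dimension $k$, and almost surely
$$A\,T_xM_1=T_zM_3=B\,T_yM_2. \tag{5}$$

Consider analytic submersions to $\mathbb R^q$, defined on an open set of the $x$-space or the $y$-space, whose differential kills the tangent plane with positive probability. Let $q$ be maximal. By (★), a nonconstant analytic function is a submersion almost surely, so it suffices to prove $q=0$.

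Suppose $q\ge1$, attained say by $\psi_1(x)$, and restrict to the event in question. Write $x=X(y,z)$ and $\psi^z=\psi_1\circ X(\cdot,z)$. By (5), $d\psi^z$ kills $T_yM_2$ almost surely. Fix a typical $z_0$ and put $\psi_2=\psi^{z_0}$. Since $y\perp_wz$, the event that $d\psi_2$ kills $T_yM_2$ has positive probability. Restrict to it.

By maximality of $q$, the pair $(d\psi_2,d\psi^z)$ has rank $q$ almost surely. By (★), it has rank $q$ throughout a neighbourhood of a typical point. There, $\psi_1(X(y,z))=\Theta(\psi_2(y),z)$ with each $\Theta(\cdot,z)$ a local diffeomorphism. After localizing,
$$f(x,y')=f(x',y)\quad\Longrightarrow\quad|\psi_1(x)-\psi_1(x')|\asymp|\psi_2(y)-\psi_2(y')|. \tag{6}$$

Use coordinates $\xi,\eta\in\mathbb R^k$ on $M_1,M_2$, and view $\psi_1,\psi_2$ as $C^1$ functions of them. Let $E$ be the set where $(\xi,\eta)$ has positive density, $f$ takes its value in $M_3$, and both $D\psi_i$ vanish. Let $g(\xi,\eta)$ be $f$ followed by a coordinate projection that is a chart on $M_3$. Centre the coordinates at a typical density point of $E$. By (5), we can arrange $Dg(0,0)=(I,I)$.

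Fix a small $\delta>0$ and a ball $\Omega=B(0,r)\subset\mathbb R^k$. Call $\xi\in\Omega$ *good* if $(\xi,\eta)\in E$ for all but a $\delta$-fraction of $\eta\in\Omega$. Define good $\eta$ symmetrically. For small $r$, all but a $\delta$-fraction of the points of each kind are good.

Let $L_i<\infty$ be the Lipschitz constant of $\psi_i$ on the good points. Extend $\psi_2$ from these points to an $L_2$-Lipschitz map $\tilde\psi$. Its derivative vanishes at almost every good point, so $\int_\Omega|D\tilde\psi|\le\delta L_2|\Omega|$.

Take good $\xi,\xi'$ with $|\xi-\xi'|\le r/10$. Define $\kappa$ on $\frac12\Omega$ by $g(\xi,\kappa(\eta))=g(\xi',\eta)$. Then $|\kappa(\eta)-\eta|\le2|\xi-\xi'|$, and $D\kappa$ is close to $I$. Integrating along segments gives
$$\int_{\Omega/2}|\tilde\psi(\kappa(\eta))-\tilde\psi(\eta)|\,d\eta\lesssim\delta L_2|\xi-\xi'|\,|\Omega|.$$
For at least half of these $\eta$, both $\eta$ and $\kappa(\eta)$ are good, and both $(\xi',\eta)$ and $(\xi,\kappa(\eta))$ lie in $E$. For them, (6) shows that the integrand is $\gtrsim|\psi_1(\xi)-\psi_1(\xi')|$.

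More distant good points are joined by a bounded number of such steps. Hence $L_1\lesssim\delta L_2$, and symmetrically $L_2\lesssim\delta L_1$. The constants do not depend on $\delta$ or $r$, so $L_1=0$ for small $\delta$. The submersion $\psi_1$ is then constant with positive probability, contradicting (★). ∎

**Proof for the "⇐" direction of Theorem 1.** In a block with $v\in v_0+W$,
$$\mathrm{law}(s\mid t)\ll\mathrm{law}(s)*\gamma_W.$$
The null sets of the right side are invariant under $W$. So $\mathrm{law}(a\mid t)$ is absolutely continuous with respect to its translate by $v_0$, which does not depend on $t$. Thus $a\perp_wt$ in each block, and in countable mixtures of blocks. With item 1,
$$\mathrm{law}(a\mid O,t)\ll\mathrm{law}(a\mid O)\ll\mathrm{law}(a).$$
This says $a\perp_wF$. The proof of $b\perp_wR$ is symmetric.

**Proof for the "⇒" direction.** Item 1 holds because $O$ is a function of $F$ and also of $R$. Condition on a typical $O$. Then $a\perp_wt$ and $b\perp_ws$, under every part. By exhaustion it suffices to find one part that is a block. By Lemma 2 we have $s\perp_wt$, $u\perp_wt$, $u\perp_wb$ and $v\perp_wb$.

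*Constructing a triple for Lemma 3.* Let $\mathcal G$ be the set of $(b,u)$ at which the density with respect to the product of the marginals is positive and $\mathrm{law}(v\mid b)\ll\mathrm{law}(v)$. It has probability one. For each $b$, the map $\Phi_b$ sends $\mathrm{law}(u)$, restricted to the section $\mathcal G_b$, to a measure absolutely continuous with respect to $\mathrm{law}(v)$.

The laws $\mathrm{law}(b\mid u)$ and $\mathrm{law}(t\mid u)$ lie in separable $L^1$ spaces. So there is a set $U$ of typical values of $u$, of positive probability, on which each varies by at most $1/100$ in total variation. Choose $u_0\in U$ in the support of $\mathrm{law}(u)|_U$, and put $\beta=\mathrm{law}(b\mid u_0)$. For $x,y,u'\in U$,
$$\beta-x+u'\approx\mathrm{law}(t\mid u=x)+u'\approx\mathrm{law}(b\mid u=u')\approx\mathrm{law}(b\mid u=y),$$
with total error at most $3/100$.

Draw $b\sim\beta$. Independently, draw $x,y,u'$ i.i.d. from $\mathrm{law}(u)$ conditioned on $U$ and on a small neighbourhood of $u_0$. Put
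$$z=f(x,y)=v(b+u'-x-y).$$
At $x=y=u'=u_0$, both partial derivatives of $f$ equal the invertible map $D\Phi_b(u_0)$. So with positive probability both are invertible and
$$(b+u'-x,\,y)\in\mathcal G,\qquad(b+u'-y,\,x)\in\mathcal G.$$
Fix $b,u'$ for which this event has positive probability, and condition $(x,y)$ on it. Since $z=\Phi_{b+u'-x}(y)=\Phi_{b+u'-y}(x)$, both $\mathrm{law}(z\mid x)$ and $\mathrm{law}(z\mid y)$ are absolutely continuous with respect to $\mathrm{law}(v)$. Thus $x,y,z$ are pairwise weakly independent.

Lemma 3 applies, and $\mathrm{law}(x)\ll\mathrm{law}(u)$. Passing to a part of the law of the table, we may therefore assume that $u$ itself satisfies both conclusions of that lemma.

*Spreading $t$.* Let $W'$ be the direction space of the smallest affine subspace carrying $u$. Then $T_uM\subseteq W'$ almost surely. Apply item 2 of Lemma 3 to linear functionals. It shows that each proper subspace of $W'$ contains $T_uM$ with probability zero. So the tangent planes at $N=\dim W'$ independent copies of $u$ almost surely span $W'$.

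Start from $t_0\sim\mathrm{law}(t)$. Draw $u_1$ given $t=t_0$ and set $b_1=t_0+u_1$. Draw $u_2$ given $b=b_1$ and set $t_1=b_1-u_2$. After $N$ such rounds,
$$t_N=t_0+u_1-u_2+\dots+u_{2N-1}-u_{2N}$$
again has the law of $t$.

Given $t_0$, the law of $(u_1,\dots,u_{2N})$ is absolutely continuous with respect to $\mathrm{law}(u)^{\otimes2N}$. The alternating sum lies in $W'$, and its derivative on $M^{2N}$ is almost surely onto $W'$. It therefore has a density on $W'$. Hence $\mathrm{law}(t)$ is smooth along $W'$.

Repeat the argument for $v$ and $s$ on a further part. The properties already obtained are inherited, so that part is a block. ∎

### A.2 Proof for Theorem 2

**2 ⇒ 1.** Let $\pi$ be non-causal. Delete variables from its end until the last remaining variable $j$ is not a leaf of the remaining set $A$. This set is ancestral. Under a $\pi$-modular $Q$, the score $\mathbf r_j$ of $p_A$ is independent of $\mathcal M_jp_A$. If $P$ were not singular to $Q$, a part of $P$ would be absolutely continuous with respect to $Q$. This contradicts entanglement.

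**1 ⇒ 3.** Let $j\to k$ be tight and exceptional. Some causal order places $j$ immediately before $k$. Swap them. In the new order the conditionals are the other tables, together with $b$ and $R$ of the local table.

By Theorem 1, $b\perp_wR$ on some event of positive probability determined by $(\theta_j,\theta_k)$. On that event, the joint law of the new conditionals is absolutely continuous with respect to a product. That product is a modular law for a non-causal order, and it is not singular to $P$.

**3 ⇒ 2.** Leaves were treated in Section 2.2. Suppose $j$ is a non-leaf of $A$ and that $\mathbf r_j\perp_w\mathcal M_jp_A$ under some part. We work under this part.

Order $A$ causally, with the non-descendants of $j$ first, then $j$, then its descendants $k_1,\dots,k_l$. The edge $j\to k_1$ exists and is tight. Let $A_i$ be the prefix ending at $k_i$. Let $(H_i)$ be the statement that the score of $j$ in $p_{A_i}$ is weakly independent of $\mathcal M_jp_{A_i}$. We know $(H_l)$.

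Assume $(H_i)$. Form the table of $(X_j,X_{k_i})$ whose contexts are the values of the other variables in $A_i$. Let $\omega$ be the marginal distribution of those variables. Then $F=\theta_{k_i}$, and $R$ is the score of $j$. Condition 1 and $(H_i)$ give
$$F\perp_w(a,\omega),\qquad R\perp_w(b,\omega). \tag{7}$$
Lemma 2 applies conditionally on $(O,\omega)$. Together with (7), it yields
$$\mathrm{law}(s,t\mid O,\omega)\ll\mathrm{law}(s\mid O,\omega)\otimes\mathrm{law}(t\mid O,\omega)\ll\mathrm{law}(s\mid O)\otimes\mathrm{law}(t\mid O).$$
Also $O\perp_w\omega$. So the whole table is weakly independent of $\omega$, and in particular $a\perp_w\omega$. For $i>1$, this is exactly $(H_{i-1})$.

Thus $(H_1)$ holds. For $i=1$, the table is the local table of $j\to k_1$ with some contexts repeated, and (7) says that it is reversible. Its law is equivalent to a part of its law under $P$. By Theorem 1, the edge is exceptional. ∎

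### A.3 Proofs for the Corollaries and Proposition 1

**Lemma 4.** *Suppose a table with one context is reversible and $a$ has a diffuse law. Then for almost every $O$, each block in Theorem 1 has $W'\supseteq W(F)$.*

*Proof.* The space $W(F)$ depends only on $O$. In a block, the law of $a$ given a typical $t$ is diffuse, and hence so is that of $s=a-v$.

Let $\ell$ be a linear functional vanishing on $W'$. Then $\sum_y\ell_y\log(O^\top\sigma)_y$ is almost surely constant at $\sigma=e^s$. By diffuseness it is constant for all positive $\sigma$, so its gradient is the zero rational function. Non-proportional columns of $O$ contribute poles on different hyperplanes. Hence $\ell$ sums to zero on each class of proportional columns, that is, it vanishes on $W(F)$. ∎

*Proof of Corollary 1.* By Theorems 1 and 2, identifiability fails exactly when some part is reversible. In that case Lemma 4 gives $W'=\mathbb B$, so $t$ has a density in each block. The argument of Lemma 4, applied to $v(t)$ and the distinct rows, gives $W=\mathbb A$. So $s$ has a density, and so does $a=s+v$, because $s\perp_wt$. Both stated conditions follow.

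Conversely, restrict to the two absolutely continuous components. Given $O$, the pair $(a,t)$ has a density, and so does $(b,s)$ by Lemma 1. Thus $b$ has a density given $R$, and $b\perp_wR$. ∎

*Proof of Corollary 2.* Suppose the local table of a tight edge has a reversible part. Restrict further so that the slice in one fixed context lies in $\mathcal T$. The table in that context is reversible, and its first marginal is a row of $\theta_j$, hence diffuse. By Lemma 4, $\mathrm{law}(t\mid O)$ is smooth along $W(F)$. It therefore gives probability zero to the thin set, a contradiction. Theorem 2 completes the proof. ∎

*Proof of Corollary 3.* Draw an index $i$ with probability $w_i$, then $p\sim Q_i$, then the sample. The infinite sample determines $p$. By martingale convergence, the posterior of each set of indices tends to its posterior given $p$.

By Theorem 2, $P$ is singular to the countable mixture of the non-causal members. So, $P$-almost surely, their total posterior tends to zero, while that of $P$ has a positive limit. This proves the first claim.

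If an exceptional tight edge exists, some non-causal modular $Q$ is not singular to $P$. Even a test that sees $p$ itself has error probabilities summing to at least $1-\mathrm{TV}(P,Q)>0$. ∎

*Proof of Proposition 1.* For item 1, fix distinct rows $x,x'$. The function $w\mapsto\phi(F_w(\cdot\mid x))-\phi(F_w(\cdot\mid x'))$ is analytic on $W(F)$. It suffices to show that it is not identically zero.

Suppose it is. Choose two classes of proportional columns on which the ratio of the two rows differs, and send the weights of all other classes to zero. In the limit, both rows lie on the segment between the two within-class distributions. Their log-odds are $\sigma$ and $\sigma+\lambda$, with $\lambda\ne0$ fixed and $\sigma$ arbitrary. So $\phi$ is periodic in $\sigma$ along the segment. It also has a limit as $\sigma\to\infty$, and is therefore constant. This contradicts strict concavity.

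For item 2, two distinct rows have a strictly monotone likelihood ratio, so $W(F)$ contains all tilts. The model requires their first two cumulative odds ratios to agree, which is an analytic equation. Tilting only the first column leaves the first ratio fixed and changes the second. ∎

## B Related Work

**Independent mechanisms.** Janzing and Schölkopf [12] proposed the independence of a cause's distribution and its mechanism as a source of causal asymmetry. Janzing and Steudel [13] showed that additive noise forces dependence in the reverse direction. Dhir, Power and van der Wilk [14] studied Bayesian selection between two directions and expressed its error through the overlap of the two models. Definition 1 takes this viewpoint, and Corollary 3 uses Doob's consistency argument. Our contribution is to determine when the overlap vanishes. Guo et al. [15] obtain identifiability from many independent draws of the mechanisms, whereas we observe one.

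**Parameter independence.** Priors with exact independence in both directions are the strong hyper Markov laws of Dawid and Lauritzen [16]. Geiger and Heckerman [17] showed that positive densities and independent rows in both directions force a Dirichlet law. Byrne and Dawid [18] constructed further examples by reweighting and constraining odds ratios. Their examples anticipate the full-dimensional blocks above. Theorem 1 gives a converse at the level of null sets, which is the level that decides identifiability. The reduction to one edge in Theorem 2 is analogous to Chickering's covered edge theorem [19].

**Proof techniques.** Lemma 1 is a local form of the classical uniqueness theorems of Sinkhorn and Birch. Lemma 3 is a nonlinear relative of Weil's converse to Haar's theorem. It uses Preiss's tangent measures [11] and a hole-counting argument in the style of Marstrand and Mattila [10]. The final spreading step is a Steinhaus-type argument.
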